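# How Many Eigensurfaces Does the Globe Test Need? Exact Worst-Case Orders under Mixed Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** The globe test of Yang et al. (2019) compares two mean surfaces along eigensurfaces obtained by marginal functional principal component analysis (FPCA). Its degrees of freedom count the eigensurfaces retained. We determine how large this count can be, at the population level, when a fraction $1-\epsilon$ of the variance is to be explained and the surfaces have mixed smoothness $(a,b)$. With the best truncation, the worst case has order $\epsilon^{-\kappa}$, where $\kappa=\max\{1/(2a),\,1/(2a+1)+1/(2b)\}$, with an extra logarithm when $b=a(2a+1)$. This matches ordinary FPCA only if $b>a(2a+1)$. With the two-stage rule used by the test, and $a,b\ge1/2$, the order is $\epsilon^{-1/(2a)-1/b}$. For that rule, in the Gaussian limit experiment, we find the worst-case detection threshold and give covariances along which the size under chi-square calibration tends to $1/2$. Finally, a tempered marginal covariance recovers the worst-case order of ordinary FPCA up to one logarithm, without knowledge of the smoothness or of the bases in which it holds.

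## 1. INTRODUCTION

Random surfaces $X(s,t)$ whose arguments have different meanings are often reduced in two stages. One first finds principal components in $s$, averaging over $t$, and then finds the principal components of each resulting score curve. This is marginal FPCA (Park and Staicu, 2015; Chen, Delicado and Müller, 2017). Its eigensurfaces are products of a function of $s$ and a function of $t$, so they are easy to interpret. Yang et al. (2019) build their two-sample globe test on them.

Our question is suggested by their precipitation analysis. They report a statistic of 108.20 with $p$-value 0.0163, which corresponds to 79 degrees of freedom. The data are 60 annual surfaces, whose within-group variation is explained completely by 58 ordinary principal components. How many more components can the two-stage construction require, and does smoothness limit the excess?

Earlier work gives two kinds of guarantee. Under weak or partial separability, the eigensurfaces are ordinary principal components and nothing is lost (Lynch and Chen, 2018; Zapata, Oh and Petersen, 2022). Without such structure, Chen et al. (2017) prove near-optimality up to an additive term, governed by the variance that the method itself leaves unexplained. This does not bound the number of components.

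In numerical analysis, the first stage corresponds to the higher-order singular value decomposition (De Lathauwer, De Moor and Vandewalle, 2000). Its quasi-optimality for rectangular truncations is tight (Fahrbach and Ghadiri, 2025). Ali and Nouy (2018) study its error in Sobolev norms, and Griebel, Harbrecht and Schneider (2022) bound ranks under mixed smoothness. It is also classical that, under mixed smoothness, a fixed product basis truncated to a hyperbolic cross has optimal order (Dũng, Temlyakov and Ullrich, 2018). One might expect a basis fitted to the covariance to do at least as well. To our knowledge this has not been examined, and it turns out to be false.

We make three contributions. First, we find the exact worst-case order of the number of eigensurfaces under the best truncation. It has a phase transition at $b=a(2a+1)$. Second, for $a,b\ge1/2$, we find the exact worst-case order for the truncation rule of the globe test, together with its effect on limiting size and power for Gaussian data. Third, we show that reweighting the marginal covariance removes the polynomial loss while keeping the product form of the eigensurfaces.

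Section 2 gives the model. Sections 3, 4 and 5 contain the three results. Section 6 gives numerical examples and Section 7 discusses limitations. All proofs are in the Supplementary Material.

## 2. MODEL AND DATA STRUCTURE

Let $X$ be a centred random element of $L^2([0,1]^2)$ whose covariance $C$ is the pooled covariance of the two populations, scaled so that $E\|X\|^2=1$. We identify a surface with the integral operator having that kernel.

The marginal covariance $G=E[XX^*]$ has kernel $\int E\{X(s,t)X(s',t)\}\,dt$ and eigenpairs $(\nu_j,\psi_j)$. The covariance of the score curve $\xi_j=X^*\psi_j$ has eigenpairs $(\nu_{jk},\phi_{jk})$. Eigenvalues are listed in nonincreasing order and padded with zeros. The eigensurfaces are $\varphi_{jk}=\psi_j\otimes\phi_{jk}$, and
$$E\langle X,\varphi_{jk}\rangle^2=\nu_{jk},\qquad \sum_k\nu_{jk}=\nu_j .$$

Yang et al. (2019) truncate at
$$J=\min\Big\{n:\sum_{j\le n}\nu_j>1-\epsilon\Big\},\qquad K_j=\min\Big\{n:\sum_{k\le n}\nu_{jk}>(1-\epsilon)\nu_j\Big\},\tag{1}$$
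with $\epsilon=0.1$. We compare three counts.

- $D_{\rm KL}(\epsilon)$ is the least dimension of any subspace retaining variance at least $1-\epsilon$. Ordinary FPCA attains it.
- $D_{\rm best}(\epsilon)$ is the least number of eigensurfaces $\varphi_{jk}$, chosen freely, retaining variance at least $1-\epsilon$.
- $D_{\rm FVE}(\epsilon)=\sum_{j\le J}K_j$ is the number chosen by the fraction-of-variance rule (1).

Clearly $D_{\rm KL}(\epsilon)\le D_{\rm best}(\epsilon)$ and $D_{\rm best}(2\epsilon)\le D_{\rm FVE}(\epsilon)$.

**Assumption 1.** For given $a,b>0$ and $R>1$, there are orthonormal bases $(e_l)_{l\ge1}$ and $(f_k)_{k\ge1}$ of $L^2[0,1]$ such that
$$\sum_{l,k}l^{2a}k^{2b}v_{lk}\le R,\qquad v_{lk}=E\langle X,e_l\otimes f_k\rangle^2 .$$

**Assumption 2.** The positive eigenvalues of $G$ are simple, and so are those of the covariance of each $\xi_j$.

Assumption 1 is mixed smoothness. For cosine bases and $a=b=1$, it bounds the expected squared norms of $\partial_sX$, $\partial_tX$ and $\partial_s\partial_tX$. The bases may be unknown, which is natural when $s$ indexes stations with no given order. Assumption 2 identifies the eigensurfaces up to sign. Our upper bounds do not need it and hold however ties are resolved.

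Write $\mathcal C$ for the class of covariances satisfying Assumption 1. The symbols $\lesssim$ and $\asymp$ refer to $\epsilon\to0$, with constants depending only on $a,b,R$. With $r=\min(a,b)$, the classical benchmark is
$$\sup_{\mathcal C}D_{\rm KL}(\epsilon)\asymp
\begin{cases}\epsilon^{-1/(2r)},&a\ne b,\\ \epsilon^{-1/(2r)}\log(1/\epsilon),&a=b.\end{cases}\tag{2}$$
The fixed basis $e_l\otimes f_k$ already attains this order.

## 3. Best truncation of the eigensurfaces

We first allow any selection of eigensurfaces, so that any loss is due to the basis itself.

**Theorem 1.** *For all $a,b>0$,*
$$\sup_{\mathcal C}D_{\rm best}(\epsilon)\asymp
\begin{cases}
\epsilon^{-\frac1{2a+1}-\frac1{2b}},&b<a(2a+1),\\[2pt]
\epsilon^{-\frac1{2a}}\log(1/\epsilon),&b=a(2a+1),\\[2pt]
\epsilon^{-\frac1{2a}},&b>a(2a+1).
\end{cases}$$
*In the first case, put $\kappa=1/(2a+1)+1/(2b)$. Then:*

*(i) The order is attained by Gaussian surfaces $U(s)f_1(t)+e_2(s)V(t)$, depending on $\epsilon$, with $U$ and $V$ independent and Assumption 2 satisfied.*

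*(ii) One fixed Gaussian surface satisfying Assumptions 1 and 2 has $D_{\rm best}(\epsilon)\gtrsim\epsilon^{-\kappa}\{\log(1/\epsilon)\}^{-2\kappa-a/b}$ for all small $\epsilon$.*

Thus marginal FPCA attains the benchmark (2) exactly when $b>a(2a+1)$. For $a=b$, the exponent is multiplied by $(4a+1)/(2a+1)$, which approaches 2 as the smoothness grows. A single separable surface causes no loss, but by (i) a sum of two is already least favourable.

The mechanism is as follows. The term $e_2(s)V(t)$ is smooth in $s$, so with variance of order $\epsilon$ it may occupy $\epsilon^{-1/(2b)}$ frequencies in $t$. The marginal covariance records only its total variance. It therefore cannot separate $e_2$ from the $\epsilon^{-1/(2a+1)}$ other directions that may have about the same variance. If the first stage mixes these directions, every one of their score curves contains a copy of $V$, and the second stage expands each copy separately.

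**Remark 1.** The first stage should be carried out in the rougher argument: if $a<b$, interchanging the arguments strictly increases the exponent in Theorem 1. The lower bounds also hold for the product FPCA of Chen et al. (2017), because for each $j$ the $\phi_{jk}$ retain at least as much variance as any other orthonormal system of the same size.

## 4. Degrees of freedom and power of the globe test

Rule (1) demands the same relative accuracy from every retained score curve, however small its variance. This causes a further loss.

**Theorem 2.** *If $a,b\ge1/2$, then*
$$\sup_{\mathcal C}D_{\rm FVE}(\epsilon)\asymp\epsilon^{-\frac1{2a}-\frac1b}.$$
*The order is attained by covariances $C_\epsilon$ of surfaces of the form in Theorem 1(i), for which $D_{\rm KL}(\epsilon)\lesssim\epsilon^{-1/(2a)}$.*

For $a=b$, the globe test can therefore use, in order, the cube of the number of components that ordinary FPCA needs.

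To see the effect on inference, consider two independent Gaussian samples of completely observed surfaces. Let them have common covariance $C$ and mean difference $(1/n_1+1/n_2)^{1/2}h$. The globe statistic is
$$\widehat{\rm TM}=\frac{n_1n_2}{n_1+n_2}\sum_{j\le\hat J}\sum_{k\le\hat K_j}\frac{\langle\bar X^{(1)}-\bar X^{(2)},\hat\varphi_{jk}\rangle^2}{\hat\lambda_{jk}} .$$
Here the estimates come from the pooled within-sample covariance, and $\hat\lambda_{jk}$ is the pooled variance of the scores.

**Assumption 3.** No partial sum in (1) equals its threshold.

For $X\sim N(0,C)$, define the limit statistic and its noncentrality by
$${\rm TM}(h)=\sum_{j\le J}\sum_{k\le K_j}\frac{\langle X+h,\varphi_{jk}\rangle^2}{\nu_{jk}},\qquad 
\Delta=\sum_{j\le J}\sum_{k\le K_j}\frac{\langle h,\varphi_{jk}\rangle^2}{\nu_{jk}} .$$
Fix $\alpha\in(0,1)$. The *calibrated test* rejects when ${\rm TM}(h)$ exceeds the $1-\alpha$ quantile of ${\rm TM}(0)$. The *ordinary test* is its analogue on the leading $D_{\rm KL}(\epsilon)$ eigenfunctions of $C$, as in Horváth, Kokoszka and Reeder (2013).

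**Theorem 3.** *In this model, under Assumptions 2 and 3, $\widehat{\rm TM}$ converges in distribution to ${\rm TM}(h)$ as $n_1,n_2\to\infty$ with $\epsilon$ fixed.*

*Now let $a,b\ge1/2$, let $\epsilon\to0$, and put $\Delta_\epsilon=\epsilon^{-1/(2a)-1/(2b)}$. The covariances $C_\epsilon$ of Theorem 2 can be chosen to satisfy Assumptions 2 and 3, and the following hold.*

*(i) Along any covariances in $\mathcal C$ and any alternatives with $\Delta/\Delta_\epsilon\to\infty$, the power of the calibrated test tends to 1.*

*(ii) Along $C_\epsilon$, with $h$ a multiple of $\varphi_{11}$, its power tends to $\alpha$ if $\Delta/\Delta_\epsilon\to0$. Against such $h$, the power of the ordinary test tends to 1 as soon as $\Delta\,\epsilon^{1/(4a)}\to\infty$.*

*(iii) Along $C_\epsilon$, the probability that ${\rm TM}(0)$ exceeds the $1-\alpha$ quantile of $\chi^2_{D_{\rm FVE}}$ tends to $1/2$.*

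Parts (i) and (ii) identify $\Delta_\epsilon$ as the worst-case detection threshold. For $a=b$, it is the fourth power of a threshold that suffices for the ordinary test along $C_\epsilon$.

Part (iii) shows that the chi-square limit stated in Theorem 2 of Yang et al. (2019) needs a further condition: retained scores with different $j$ must be uncorrelated. That marginal scores can be correlated is known (Lynch and Chen, 2018). Here the correlation comes from the same repeated copies of $V$ that inflate the degrees of freedom.

## 5. Tempered eigensurfaces

The loss arises because $G$ ignores how variance is distributed over the second argument. We correct this by giving more weight to weak directions in that argument.

Choose finite-rank orthogonal projections $P,Q$ such that $Y=PXQ$ satisfies $E\|Y\|^2\ge1-\epsilon/2$. Enough leading marginal eigenfunctions in each argument will do, and on a grid one may take $Y=X$. Replace the ranges of $P$ and $Q$ by those of $E[YY^*]$ and $E[Y^*Y]$, which leaves $Y$ unchanged.

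For $p>0$, solve on these ranges
$$A=E[YB^{-\theta}Y^*],\qquad B=E[Y^*A^{-\theta}Y],\qquad \theta=\frac p{p+1}.\tag{3}$$
Use the eigenfunctions $\tilde\psi_j$ of $A$ at the first stage, and apply FPCA to $X^*\tilde\psi_j$ as before. Let $D_p(\epsilon)$ be the least number of the resulting eigensurfaces that retain variance at least $1-\epsilon$. It is found by sorting their variances.

At $\theta=0$, equations (3) give the marginal covariances of $Y$. At $\theta=1$ they are, apart from normalization, the flip-flop equations of Dutilleul (1999). In between, they correspond to the alternating minimization of Petz–Rényi mutual information, whose linear convergence Burri (2025) proves for $p\le1$. Our convergence proof uses Thompson's metric, as Chu, Tseng and Li (2025) do for a related iteration. The new content is the approximation guarantee in (ii) and (iii).

**Theorem 4.** *(i) For every $p>0$, equations (3) have a unique positive definite solution, and alternating between them converges to it geometrically.*

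*(ii) Under Assumption 1, if $0<p<2r$, then*
$$D_p(\epsilon)\le\zeta(2a/p)\,\zeta(2b/p)\,(2R/\epsilon)^{1/p},$$
*where $\zeta$ is the Riemann zeta function.*

*(iii) With $\ell=\lceil\log(1/\epsilon)\rceil$,*
$$\sup_{\mathcal C}\ \min_{1\le i\le\ell^2}D_{\ell/i}(\epsilon)\ \lesssim\ \log(1/\epsilon)\,\sup_{\mathcal C}D_{\rm KL}(\epsilon).$$

The procedure in (iii) uses only $C$ and $\epsilon$. The polynomial loss in Theorem 1 is therefore avoidable, even with product-form eigensurfaces and unknown smoothness bases.

## 6. Numerical examples

**Example 1.** The table lists the worst-case exponents of $1/\epsilon$, ignoring logarithms.

| $(a,b)$ | Ordinary or tempered | Marginal, best truncation | Marginal, rule (1) |
|---|---|---|---|
| (1, 1) | 1/2 | 5/6 | 3/2 |
| (2, 2) | 1/4 | 9/20 | 3/4 |
| (1, 2) | 1/2 | 7/12 | 1 |
| (2, 1) | 1/2 | 7/10 | 5/4 |
| (1, 4) | 1/2 | 1/2 | 3/4 |

**Example 2.** The effect is visible at the 90% threshold in an additive Gaussian model $X(s,t)=U(s)+V(t)$, which we leave unnormalized. Let $\psi_j$ be twice the indicator of the $j$th quarter of $[0,1]$. Let $U$ have covariance
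$$\sum_{j=1}^4w_j\,\psi_j\otimes\psi_j-1\otimes1,\qquad (w_j)=(1.06,\,1.03,\,1.02,\,1.01).$$
Let $V$ be independent of $U$, with 100 principal components orthogonal to the constants. Give each variance $0.01$, perturbed slightly to break ties.

The marginal eigenpairs are $(w_j,\psi_j)$. The $j$th score curve has one eigenvalue $w_j-1/4$ and 100 eigenvalues near $0.0025$. Rule (1) gives $J=4$ and $(K_j)=(59,60,61,61)$. Hence $D_{\rm FVE}=241$, whereas $D_{\rm KL}=63$.

The null limit contains an independent summand $4\chi^2_{58}$. Its standard deviation therefore exceeds 43, against about 22 for the nominal $\chi^2_{241}$.

## 7. Discussion

Marginal FPCA can need polynomially more components than a fixed product basis, and the globe test can pay for them in both size and power. These are worst-case statements. They do not say how often such covariances occur in applications.

Our counts concern a given covariance. The upper bounds also apply to a pooled sample covariance, with its own value of $R$. Theorem 3 lets the sample sizes grow before $\epsilon$ decreases, and we have not developed sampling theory for the tempered eigensurfaces. We also leave open whether the logarithm in Theorem 4(iii) is necessary, and what the exact orders are for three or more arguments.

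## SUPPLEMENTARY MATERIAL

We use Ky Fan's inequality in the following form. For a nonnegative trace-class operator $H$ with eigenvalues $\lambda_1(H)\ge\lambda_2(H)\ge\cdots$, any orthonormal basis $(g_l)$, and any $L>0$,
$$\sum_{l\ge L}\lambda_l(H)\le\sum_{l\ge L}\langle g_l,Hg_l\rangle.\tag{4}$$

For completeness, we recall the proof of (2). The set $S_y=\{(l,k):l^{2a}k^{2b}\le y\}$ has of order $y^{1/(2r)}$ elements, times $\log y$ if $a=b$. Keeping $S_{R/\epsilon}$ gives the upper bound. For the lower bound, take independent coefficients, spread variance $2\epsilon$ evenly over $S_{(R-1)/(2\epsilon)}$, and add the remaining variance at $(1,1)$.

### S.1 Proof of the upper bounds in Theorem 1

**Lemma 1.** *Under Assumption 1, $\sum_jj^{2a}\nu_j\le R$. Moreover, for real $x\ge1$, $M>0$ and $L\ge0$,*
$$\sum_{j\ge x}\sum_{k\ge M}\nu_{jk}\le L\,\nu_{\lceil x\rceil}+\sum_{l\ge L}\sum_{k\ge M}v_{lk}.\tag{5}$$

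*Proof.* By (4) and summation by parts, $\sum_j j^{2a}\nu_j\le\sum_l l^{2a}\langle e_l,Ge_l\rangle\le R$.

Let $Q_M$ project onto the closed span of $\{f_k:k\ge M\}$, and let $\Pi$ project onto that of $\{\psi_j:j\ge x\}$. Put $H=E[XQ_MX^*]$, so that $0\preceq H\preceq G$. Applying (4) to the covariance of $\xi_j$ gives
$$\sum_{k\ge M}\nu_{jk}\le E\|Q_M\xi_j\|^2=\langle\psi_j,H\psi_j\rangle .$$
The left side of (5) is thus at most ${\rm tr}(\Pi H\Pi)$.

The $l$th eigenvalue of $\Pi H\Pi$ is at most $\|\Pi G\Pi\|=\nu_{\lceil x\rceil}$. It is also at most $\lambda_l(H)$. Use the first bound for $l<L$ and the second for $l\ge L$. Then apply (4), noting that $\langle e_l,He_l\rangle=\sum_{k\ge M}v_{lk}$. ∎

For integers $i\ge0$, set
$$x_i=2^i\epsilon^{-1/(2a+1)},\qquad L_i=2^{(2a+1)i}=\epsilon x_i^{2a+1},\qquad M_i=(\epsilon L_i^{2a})^{-1/(2b)} .$$
Discard $(j,k)$ if $k\ge M_0$, or if $j\ge x_i$ and $k\ge M_i$ for some $i$. Apply (5) with $(x,M,L)=(1,M_0,0)$ and with each $(x_i,M_i,L_i)$. The discarded variance is at most
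$$R\epsilon+\epsilon\sum_ix_i^{2a+1}\nu_{\lceil x_i\rceil}+\sum_{l,k}v_{lk}\,\#\{i:L_i\le l,\ M_i\le k\}.\tag{6}$$

The intervals $(x_i/2,x_i]$ are disjoint, and the $i$th contains at least $x_i/4$ integers. Hence
$$x_i^{2a+1}\nu_{\lceil x_i\rceil}\lesssim\sum_{x_i/2<j\le x_i}j^{2a}\nu_j,$$
and the second term of (6) is $\lesssim\epsilon$ by Lemma 1.

An index $i$ is counted in the third term exactly when $(\epsilon k^{2b})^{-1}\le L_i^{2a}\le l^{2a}$. Put $y=\epsilon l^{2a}k^{2b}$. Since $L_i^{2a}$ is a geometric sequence, the count is zero if $y<1$, and is $\lesssim1+\log y\le y$ otherwise. By Assumption 1, the third term is also $\lesssim\epsilon$.

The number of retained pairs is at most $x_0M_0+2\sum_{i:M_i>1}x_iM_i$. Here
$$x_iM_i=\epsilon^{-\frac1{2a+1}-\frac1{2b}}\,2^{\,i\{1-a(2a+1)/b\}},\qquad M_i>1\iff2^i<\epsilon^{-\frac1{2a(2a+1)}} .$$
If $b<a(2a+1)$, the sum has the order of its first term. If $b=a(2a+1)$, it has $O(\log(1/\epsilon))$ terms, each equal to $\epsilon^{-1/(2a)}$. If $b>a(2a+1)$, it has the order of its last term, which is at most $\epsilon^{-1/(2a)}$. Rescaling $\epsilon$ by a constant completes the proof. ∎

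### S.2 A construction with prescribed eigensurfaces

A *block* is specified by:

- sets $\emptyset\ne I'\subset I\subset\{2,3,\dots\}$, with $|I'|=L$ and $|I|=m$ a power of two;
- an integer $M\ge1$;
- numbers $u,w$ with $0<u\le w/4$.

A Hadamard matrix provides an orthonormal basis $g_1,\dots,g_m$ of ${\rm span}\{e_l:l\in I\}$ with $\langle g_j,e_l\rangle^2=1/m$ for all $j$ and all $l\in I$. Choose distinct $w_1,\dots,w_m\in[w,2w]$. Choose also $2/M\ge\pi_1>\dots>\pi_M>0$ with sum 1. The surface of the block is
$$U\otimes f_1+\sum_{l\in I'}\sum_{k=1}^M\sqrt{u\pi_k}\,Z_{lk}\;e_l\otimes f_{k+1}.$$
Here the $Z_{lk}$ are independent standard normal variables, and $U$ is an independent centred Gaussian curve with covariance
$$\sum_jw_j\,g_j\otimes g_j-u\sum_{l\in I'}e_l\otimes e_l .$$
This operator is nonnegative because $u\le w$.

The marginal covariance of the block is exactly $\sum_jw_j\,g_j\otimes g_j$. The score curve of $g_j$ has independent coefficients on $f_1,\dots,f_{M+1}$, with variances
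$$w_j-uL/m\ >\ uL\pi_1/m\ >\ \dots\ >\ uL\pi_M/m .$$
Call the $mM$ eigensurfaces $g_j\otimes f_{k+1}$, $1\le k\le M$, *rough*. Then
$$\text{the rough eigensurfaces have total variance }uL\text{, and each has variance at most }\frac{2uL}{mM}.\tag{7}$$
The block contributes to the sum in Assumption 1 at most its *cost*,
$$2wm(\max I)^{2a}+uL(\max I')^{2a}(M+1)^{2b}.$$

Now take finitely or countably many independent blocks with disjoint sets $I$, all $w_j$ distinct, and total cost at most $\min(R-1,1/3)$. Add their surfaces and an independent term $\sqrt{\nu_*}\,Z\,e_1\otimes f_1$, where $Z$ is standard normal and $\nu_*$ makes the total variance 1. A block's variance is at most its cost, so $\nu_*\ge2/3$.

The sum satisfies Assumptions 1 and 2. Its eigensurfaces are $\varphi_{11}=e_1\otimes f_1$ and those of the blocks.

Below, $c>0$ is a constant chosen small enough to meet the bound on the total cost. The implied constants in cost estimates do not depend on $c$. We write $[x]_2$ for the largest power of two not exceeding $x$.

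### S.3 Proof of the lower bounds in Theorem 1

*The case $b<a(2a+1)$, and part (i).* Use one block with $I=\{2,\dots,m+1\}$, $I'=\{2\}$, and
$$u=2\epsilon,\qquad w=4u,\qquad m=[c\epsilon^{-1/(2a+1)}]_2,\qquad M=\lfloor c\epsilon^{-1/(2b)}\rfloor .$$
Its cost is $\lesssim c^{2a+1}+c^{2b}$. At least half of the rough variance must be retained, so (7) gives $D_{\rm best}\ge mM/4$. Absorbing $\sqrt{\nu_*}Ze_1$ into $U$ gives the form stated in (i).

*The case $b>a(2a+1)$.* Here $b>a$, so the bound follows from $D_{\rm best}\ge D_{\rm KL}$ and (2).

*The case $b=a(2a+1)$.* Put
$$m_0=[c\epsilon^{-1/(2a+1)}]_2,\qquad N=\Big\lfloor\frac{\log_2(1/\epsilon)}{2(2a+1)^2}\Big\rfloor .$$
For $i=1,\dots,N$, use a block with $w=4u_i$ and
$$m_i=2^im_0,\qquad L_i=\lceil2^{(2a+1)i}\rceil,\qquad M_i=\lfloor c\,2^{-i}\epsilon^{-1/(2b)}\rfloor,\qquad u_i=\frac{2\epsilon}{NL_i}.$$
Let $I_1',\dots,I_N'$ be consecutive runs of integers starting at 2, so that $\max I_i'\lesssim L_i$. For small $\epsilon$, the choice of $N$ places all these runs below $m_0$ and makes every $M_i\ge1$. Complete $I_i'$ to $I_i$ with integers from $(m_i,2m_i]$. The sets $I_i$ are then disjoint.

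Since $2b=2a(2a+1)$, block $i$ has cost
$$\lesssim\frac\epsilon N\Big(\frac{m_i^{2a+1}}{L_i}+L_i^{2a}M_i^{2b}\Big)\lesssim\frac{c^{2a+1}+c^{2b}}N .$$
The total rough variance is $2\epsilon$, of which at least $\epsilon$ must be retained. By (7), each rough eigensurface in block $i$ has variance at most $4\epsilon/(Nm_iM_i)$. As $m_iM_i\asymp\epsilon^{-1/(2a)}$ uniformly in $i$, we obtain $D_{\rm best}\gtrsim N\epsilon^{-1/(2a)}$.

*Part (ii).* For every $i\ge1$, use a block with $m_i=2^i$ and $I_i'=\{2i\}$, completed to $I_i$ by odd integers from $(2^{i+1},2^{i+2})$. Take $w=4u_i$ and
$$u_i=c\,i^{-2}2^{-(2a+1)i},\qquad M_i=\big\lceil(2^{(2a+1)i}i^{-2a})^{1/(2b)}\big\rceil .$$
Block $i$ has cost $\lesssim ci^{-2}$, so the construction applies.

Given small $\epsilon$, let $i$ be the last index with $u_i\ge2\epsilon$. Then $i\asymp\log(1/\epsilon)$ and $2^{(2a+1)i}\asymp(\epsilon i^2)^{-1}$. At least half of the rough variance of this block must be retained, so
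$$D_{\rm best}\ge m_iM_i/4\gtrsim(\epsilon i^2)^{-\kappa}\,i^{-a/b}.\qquad∎$$

### S.4 Proof of Theorem 2

*Upper bound.* Put $x=(2R/\epsilon)^{1/(2a)}$. Lemma 1 gives $\sum_{j\ge x}\nu_j\le\epsilon/2$, while minimality of $J$ gives $\sum_{j\ge J}\nu_j\ge\epsilon$. Therefore
$$J<x,\qquad \nu_J\ge\epsilon/(2x).\tag{8}$$

Let $s_j=\sum_kk^{2b}E\langle\xi_j,f_k\rangle^2$, so that $\sum_js_j=\sum_{l,k}k^{2b}v_{lk}\le R$. For $j\le J$, minimality of $K_j$ and (4) give
$$\epsilon\nu_J\le\epsilon\nu_j\le\sum_{k\ge K_j}\nu_{jk}\le K_j^{-2b}s_j .$$
Hence $\sum_{j\le J}K_j^{2b}\le2Rx/\epsilon^2$. Since $2b\ge1$, Hölder's inequality yields
$$D_{\rm FVE}\le x^{1-\frac1{2b}}\Big(\frac{2Rx}{\epsilon^2}\Big)^{\frac1{2b}}=(2R)^{\frac1{2a}+\frac1{2b}}\,\epsilon^{-\frac1{2a}-\frac1b}.$$

*Lower bound.* Define $C_\epsilon$ by one block with $I=\{2,\dots,m+1\}$, $I'=\{2\}$, and
$$m=[c\epsilon^{-1/(2a)}]_2,\qquad M=\lfloor c\epsilon^{-1/b}\rfloor,\qquad w=4\epsilon/m,\qquad u=32\epsilon^2 .$$
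Since $a\ge1/2$, the requirement $u\le w/4$ holds for $c\le1/32$. The cost is $\lesssim c^{2a}+c^{2b}$. Choosing $(w_j)$ outside finitely many hyperplanes ensures Assumption 3.

The first stage discards variance less than $\epsilon=mw/4$. It thus keeps $e_1$ and at least $3m/4$ of the $g_j$, so $3m/4\le J-1\le m$.

The score curve of each retained $g_j$ has rough variance $u/m$. The second stage discards less than $\epsilon w_j\le u/(4m)$. By (7), it keeps $g_j\otimes f_{k+1}$ for all $k\le M'=\lceil3M/8\rceil$. Consequently $D_{\rm FVE}\ge9mM/32$.

Finally, the surfaces $e_l\otimes f_1$ with $l\le m+1$ retain variance $1-u\ge1-\epsilon$ for small $\epsilon$. Thus $D_{\rm KL}\le m+1$. ∎

### S.5 Proof of Theorem 3

The within-sample covariances do not depend on the means, and they converge to $C$ in trace norm by the law of large numbers. The marginal covariance depends continuously on $C$, and the covariance of a score curve depends continuously on $(C,\psi_j)$. Simple eigenpairs are continuous up to sign.

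By Assumptions 2 and 3, the estimated truncation therefore equals (1) with probability tending to one. For the retained indices, $\hat\varphi_{jk}\to\varphi_{jk}$ up to sign and $\hat\lambda_{jk}\to\nu_{jk}$. The scaled mean difference is exactly $N(h,C)$, so Slutsky's lemma gives the limit.

Write $D=D_{\rm FVE}$, and let $\Gamma$ be the correlation matrix of the retained scores. It has $J$ identity blocks on its diagonal. Hence ${\rm tr}\,\Gamma=D$, and the Cauchy–Schwarz inequality gives $\|\Gamma\|\le J$.

*(i)* The statistic ${\rm TM}(h)$ has mean $D+\Delta$ and variance at most
$$2\,{\rm tr}\,\Gamma^2+4\|\Gamma\|\Delta\le2JD+4J\Delta .$$
By (8) and Theorem 2, $J\le\sqrt{JD}\lesssim\Delta_\epsilon$. Chebyshev's inequality shows that the critical value is at most $D+O(\Delta_\epsilon)$. A second application shows that the power tends to 1 when $\Delta/\Delta_\epsilon\to\infty$.

*(ii)* Under $C_\epsilon$, the standardized score on $g_j\otimes f_{k+1}$ is $\pm Z_{2,k}$ for every $j$. For $h$ a multiple of $\varphi_{11}$, it follows that
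$${\rm TM}(h)\overset d=(Z+\sqrt\Delta)^2+(J-1)\chi^2_{M'}+S.\tag{9}$$
The three terms are independent, and $S$ does not depend on $h$.

The middle term has density $\lesssim1/(m\sqrt M)\asymp1/\Delta_\epsilon$. Conditioning on $Z$ and $S$, the power differs from $\alpha$ by at most a constant times
$$E\big|\Delta+2\sqrt\Delta\,Z\big|\big/\Delta_\epsilon .$$
This tends to zero when $\Delta/\Delta_\epsilon\to0$.

Since $\varphi_{11}$ is also the leading eigenfunction of $C_\epsilon$, the ordinary statistic is noncentral chi-square with noncentrality $\Delta$ and at most $m+1$ degrees of freedom. By Chebyshev's inequality, its power tends to 1 when $\Delta/\sqrt m\to\infty$.

*(iii)* The null statistic is a weighted sum of independent $\chi_1^2$ variables. Its weights are the eigenvalues of $\Gamma$, so each is at most $m+1$. By (9), its variance is $\gtrsim m^2M$. Since $M\to\infty$, Lyapunov's theorem shows that it is asymptotically normal after centring at $D$ and scaling.

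The nominal critical value is $D+O(\sqrt D)$, and $D\le1+m(M+1)=o(m^2M)$. The standardized critical value therefore tends to zero, and the rejection probability tends to $1/2$. ∎

### S.6 Proof of Theorem 4

*(i)* Positive definite matrices form a complete metric space under Thompson's metric
$$d(A,A')=\min\{x\ge0:e^{-x}A\preceq A'\preceq e^xA\}.$$
Inversion is an isometry. The map $A\mapsto A^\theta$ is $\theta$-Lipschitz, because it preserves order for $0<\theta<1$ (the Löwner–Heinz inequality).

The linear maps $B\mapsto E[YBY^*]$ and $A\mapsto E[Y^*AY]$ preserve order and positive definiteness, so they are 1-Lipschitz. One full sweep of (3) is therefore a contraction with ratio $\theta^2$, and Banach's fixed point theorem applies.

*(ii)* For positive definite $\sigma,\tau$ on the ranges of $P,Q$, define
$$F(\sigma,\tau)=E\|\sigma^{-p/2}Y\tau^{-p/2}\|^2={\rm tr}\big(\sigma^{-p}E[Y\tau^{-p}Y^*]\big).$$
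We minimize $F$ subject to ${\rm tr}\,\sigma={\rm tr}\,\tau=1$. On this set $F\ge{\rm tr}(\sigma^{-p}E[YY^*])$, and likewise for $\tau$. Thus $F$ diverges at the boundary and has a minimizer $(\sigma,\tau)$.

*Step 1: the minimizer solves (3) after rescaling.* Let $H$ be positive definite. Let $\sigma'$ be positive definite with trace 1 and eigenvalues $\sigma_j'$, and let $h_j$ be the diagonal entries of $H$ in an eigenbasis of $\sigma'$. The inequalities of Hölder and Jensen give
$${\rm tr}(\sigma'^{-p}H)=\sum_jh_j\sigma_j'^{-p}\ge\Big(\sum_jh_j^{1/(p+1)}\Big)^{p+1}\ge\big({\rm tr}\,H^{1/(p+1)}\big)^{p+1}.$$
Equality holds throughout exactly when $\sigma'^{\,p+1}$ is proportional to $H$. Applying this in each argument of $F$, there are $c_1,c_2>0$ with
$$E[Y\tau^{-p}Y^*]=c_1\sigma^{p+1},\qquad E[Y^*\sigma^{-p}Y]=c_2\tau^{p+1}.$$
Since $\theta<1$, the equations $x=c_1y^{-\theta}$ and $y=c_2x^{-\theta}$ have a positive solution. Then $(x\sigma^{p+1},y\tau^{p+1})$ solves (3). By uniqueness, $A$ and $\sigma$ have the same eigenspaces.

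*Step 2: the minimum is bounded.* Define compact operators by $W_1e_l=l^{-2a}e_l$ and $W_2f_k=k^{-2b}f_k$. Assumption 1 says that $X=W_1^{1/2}X^\sharp W_2^{1/2}$ for a random surface $X^\sharp$ with $E\|X^\sharp\|^2\le R$.

On the ranges of $P$ and $Q$, put $\sigma_0=(PW_1P)^{1/p}$ and $\tau_0=(QW_2Q)^{1/p}$. Compression does not increase ordered eigenvalues, so
$${\rm tr}\,\sigma_0\le\zeta(2a/p),\qquad{\rm tr}\,\tau_0\le\zeta(2b/p).$$
The operators $T_1=\sigma_0^{-p/2}PW_1^{1/2}$ and $T_2=\tau_0^{-p/2}QW_2^{1/2}$ have norm 1, because each $T_iT_i^*$ is the identity on the corresponding range. Hence $F(\sigma_0,\tau_0)=E\|T_1X^\sharp T_2^*\|^2\le R$. Normalizing the traces gives
$$F(\sigma,\tau)\le R\,\{\zeta(2a/p)\zeta(2b/p)\}^p.\tag{10}$$

*Step 3: truncation.* Let $(\sigma_j,\tilde\psi_j)$ and $(\tau_k,\tilde\phi_k)$ be the eigenpairs of $\sigma$ and $\tau$. Put $z_{jk}=E\langle X,\tilde\psi_j\otimes\tilde\phi_k\rangle^2$. Then
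$$\sum_{j,k} z_{jk}=E\|Y\|^2\ge1-\epsilon/2,\qquad\sum_{j,k}(\sigma_j\tau_k)^{-p}z_{jk}=F(\sigma,\tau),\qquad\sum_{j,k}\sigma_j\tau_k=1 .$$
Let $N$ be the bound asserted in (ii). At most $N$ pairs satisfy $\sigma_j\tau_k\ge1/N$. By (10), the other pairs carry variance at most $N^{-p}F(\sigma,\tau)\le\epsilon/2$.

For each $j$, replace the retained $\tilde\phi_k$ by the same number of leading eigenfunctions of the covariance of $X^*\tilde\psi_j$. By (4), this does not decrease the retained variance. Hence $D_p(\epsilon)\le N$.

*(iii)* For small $\epsilon$, some $p=\ell/i$ with $1\le i\le\ell^2$ satisfies
$$\frac1{2r}+\frac1\ell\le\frac1p\le\frac1{2r}+\frac2\ell .$$
For this $p$, we have $(2R/\epsilon)^{1/p}\lesssim\epsilon^{-1/(2r)}$ and $\zeta(2r/p)\le1+\ell/(2r)$. The other zeta factor is bounded if $a\ne b$, and is $\lesssim\ell$ if $a=b$. Comparing (ii) with (2) proves the claim. ∎
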